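\documentclass[10pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,urlcolor=blue,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem*{restated}{Theorem~\ref{theo:main}}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\tH}{\tilde{\mathcal{H}}}
\newcommand{\tpar}{\tilde{\partial}}
\newcommand{\tD}{\tilde{\Delta}_k}
\newcommand{\nv}{\mathrm{n_{v}}}
\newcommand{\eps}{\epsilon}
\newcommand{\PG}{P_{\Gamma}}
\title{Quantum Topological Data Analysis\\ with an Elementary Error Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantum algorithms for topological data analysis estimate Betti numbers by isolating the kernel of a combinatorial Laplacian. The NISQ-QTDA algorithm of Ubaru, Akhalwaya, Squillante, Clarkson and Horesh does so with random Hadamard vectors and a Chebyshev approximation of a smoothed step. The proof of its error guarantee imports an approximation theorem from complex analysis and a theorem on trace estimators, and then follows simulation errors through the moments. In this paper, we give a short, self-contained proof that uses only calculus, linear algebra and Hoeffding's inequality. It applies to the same estimator, with the same explicit degree bound and the same order of sample size. The main step derives the degree bound from the equation $\tanh'=1-\tanh^2$ and the binomial theorem.
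\end{abstract}

\section{Introduction}\label{sec:intro}
A register of $n$ qubits has one basis state for each subset of $n$ data points. Quantum computers can therefore act on spaces of simplices that are far too large to store classically. Turning this ability into an algorithm requires an estimator for the quantity of interest, together with a proof of its accuracy.

\paragraph{Topological Data Analysis (TDA):}
In TDA, the quantities of interest are the Betti numbers of a complex built from the data. Lloyd et al.~\cite{lloyd} estimated them by phase estimation. Ubaru et al.~\cite{ubaru} proposed the NISQ-QTDA algorithm, which instead evaluates a polynomial of the Laplacian on random vectors. Their main theorem gives a degree and a number of vectors that suffice for additive error $\eps$. Its proof relies on the Bernstein-ellipse bound for analytic functions, as applied to $\tanh$ by Han et al.~\cite{han}, and on an adaptation of a trace estimation theorem of Avron and Toledo~\cite{avron}.

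Subsequent analyses change the estimator. Akhalwaya et al.~\cite{noisy} lower the degree by using a single rescaled Chebyshev polynomial. Apers et al.~\cite{apers} use the polynomial $(1-x)^m$ in a classical algorithm. Akhalwaya et al.~\cite{comparing} carry this choice over to a quantum algorithm that samples uniformly random simplices. For the estimator of~\cite{ubaru} itself, we know of no proof besides the original one.

\paragraph{Our Contributions:}
We prove the main theorem of~\cite{ubaru}, replacing each of the three parts of the original argument.
(a)~\emph{Approximation.} We stay on the real line. Every Taylor coefficient of $\tanh$ at every real point is at most $1$ in absolute value. Integration by parts and the binomial theorem turn this fact into the required geometric decay of the Chebyshev coefficients.
(b)~\emph{Sampling.} We replace the polynomial by the projector onto the kernel \emph{before} averaging. The samples then lie in $[0,1]$, and their mean is exactly the normalized Betti number.
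(c)~\emph{Simulation.} The first two steps leave part of the error budget unused, so continuity takes the place of error propagation.

\paragraph{Outline:}
Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:nisq} recalls the algorithm. Section~\ref{sec:analysis} states the theorem and compares the proofs. Appendix~\ref{app:details} verifies two standard facts, and Appendix~\ref{app:proof} contains the proof.

\section{Preliminaries}\label{sec:prelim}
Let $\Gamma$ be the Vietoris--Rips complex of $n$ points at scale $\varepsilon$. Its set $S_k$ of $k$-simplices consists of the sets of $k+1$ pairwise $\varepsilon$-close points, each identified with a string $\sigma\in\{0,1\}^n$. Let $\tH_k$ be the span of the states $\ket{\sigma}$ with $\sigma\in S_k$, and assume $N:=\dim\tH_k\ge1$. The boundary maps $\tpar_k:\tH_k\to\tH_{k-1}$, with $\tpar_0=0$, satisfy $\tpar_k\tpar_{k+1}=0$. The combinatorial Laplacian and the Betti number~\cite{friedman} are
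\[
\Delta_k=\tpar_k^\dagger\tpar_k+\tpar_{k+1}\tpar_{k+1}^\dagger
\qquad\text{and}\qquad
\beta_k=\dim\ker\Delta_k .
\]
The scaled Laplacian is $\tD=\Delta_k/\Lambda$, where $\Lambda>0$ is any number that places the spectrum in $[0,1]$, for instance $\Lambda=n$.

Logarithms are natural. We write $\|\cdot\|$ for the operator norm of a matrix, the Euclidean norm of a vector, and the maximum of a function's absolute value on $[-1,1]$. Hoeffding's inequality~\cite{hoeffding} states that the average $\bar X$ of $q$ independent random variables with values in $[0,1]$ satisfies
\begin{equation}\label{eq:hoeffding}
\mathbb{P}\big(|\bar X-\mathbb{E}\bar X|\ge\gamma\big)\le 2e^{-2q\gamma^2}\qquad(\gamma>0).
\end{equation}

\section{NISQ-QTDA}\label{sec:nisq}
This section describes the algorithm of Ubaru et al.~\cite{ubaru} for a fixed order $k$.

\paragraph{Chebyshev approximation:}
Given a tolerance $\eps$ and a spectral gap $\delta$, define the smoothed step
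\[
f(x)=\frac12\Big(1+\tanh\big(\alpha(x-\delta/2)\big)\Big),
\qquad \alpha=\frac{\log(2/\eps)}{\delta}.
\]
Let $p_m=\sum_{j=0}^m c_jT_j$ be its Chebyshev approximation of degree $m$ on $[-1,1]$, where $T_j(\cos\theta)=\cos j\theta$. The polynomial $p_m$ may be either the truncated Chebyshev series or the interpolant at the zeros of $T_{m+1}$. Our proof covers both.\footnote{These are the coefficients analyzed in~\cite{ubaru}. That paper also lists those of the unsmoothed step at $\delta$, for which the theorem would be false. For two disjoint edges, with $k=1$, $\Lambda=4$ and $\delta=1/2$, we have $\tilde\Delta_1=I/2$ and $\beta_1=0$, while the series of the step converges to $1/2$ at its jump.}

\paragraph{Operators:}
Let $\PG$ and $P_k$ project onto the simplices of $\Gamma$ and onto the strings of weight $k+1$, respectively. If $\partial$ is the boundary map on all subsets of the points, then $B=\partial+\partial^\dagger$ is a sum of $n$ Pauli strings $Q_1,\ldots,Q_n$. In~\cite{ubaru}, $B$ is simulated by extracting the linear term of a Trotter circuit with a sufficiently small time step $t$; see also~\cite[Section~4]{boundary}. That is, $B$ is replaced by
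\begin{equation}\label{eq:Bt}
B_t=\frac{\mathrm{i}}{t}\Big(\prod_{j=1}^n e^{-\mathrm{i}tQ_j}-I\Big).
\end{equation}

\begin{algorithm}[H]
\caption{NISQ-QTDA~\cite{ubaru}}\label{alg:qtda}
\begin{algorithmic}
\STATE {\bfseries Input:} The $\varepsilon$-close pairs, the order $k$, and the parameters $\Lambda,\eps,\delta,m,\nv$.
\FOR{$l=1,\ldots,\nv$}
\STATE {\bfseries 1.} Draw a fresh uniform $z_l\in\{0,1\}^n$, and take the Hadamard column $\ket{v_l}=\sum_{\sigma}(-1)^{z_l\cdot\sigma}\ket{\sigma}$.
\STATE {\bfseries 2.} Put $\ket{\phi_l^{(0)}}=\PG P_k\ket{v_l}$. For $i=1,\ldots,m$, obtain $\ket{\phi_l^{(i)}}$ from $\ket{\phi_l^{(i-1)}}$ by applying $\PG B$ if $i$ is odd and $\PG P_kB$ if $i$ is even.
\STATE {\bfseries 3.} Record $\mu_l^{(i)}=\Lambda^{-i}\|\phi_l^{(i)}\|^2$. Form $\theta_l^{(j)}$ by substituting $\mu_l^{(i)}$ for each monomial $x^i$ of $T_j(x)$.
\ENDFOR
\STATE {\bfseries Output:} $\chi_k=1-\frac{1}{\nv N}\sum_{l=1}^{\nv}\sum_{j=0}^m c_j\theta_l^{(j)}$.
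\end{algorithmic}
\end{algorithm}

\section{Theoretical Analyses}\label{sec:analysis}

\subsection{Error Analysis}
The following is Theorem~1 of~\cite{ubaru}, with an explicit (unoptimized) constant in $\nv=O(\log(2/\eta)/\eps^2)$.

\begin{theorem}\label{theo:main}
Consider any $n$ data points with their $\varepsilon$-close pairs, an order $0\le k\le n-1$, and $\eps,\delta,\eta\in(0,1)$. Suppose that every nonzero eigenvalue of $\tD$ is at least $\delta$, and that
\begin{equation}\label{eq:params}
\nv\ge\frac{2^{11}\log(2/\eta)}{\eps^2}
\qquad\text{and}\qquad
m\ge\frac{\log\left(\frac{32\log(2/\eps)}{\pi\delta\eps}\right)}{\log\left(1+\frac{\pi\delta}{4\log(2/\eps)}\right)}.
\end{equation}
Then, with probability at least $1-\eta$, the output of Algorithm~\ref{alg:qtda} satisfies
\[
\left|\chi_k-\frac{\beta_k}{\dim\tH_k}\right|\le\eps .
\]
This holds whether $B$ is applied exactly or simulated with any sufficiently small time step.
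\end{theorem}

Appendix~\ref{app:proof} gives the proof. An output outside $[0,1]$ may be moved to the nearer endpoint, which only reduces the error. As in~\cite{ubaru}, the moments are expectation values, so shot noise and hardware noise lie outside the statement. The time step may need to be very small, but it has no effect on the circuit depth. An exact circuit for $B/\sqrt n$ is given in~\cite{boundary}.

\subsection{Comparison with Earlier Analyses}
Table~\ref{tab:comp} lists the ingredients of the two proofs. Ours also settles two small points in the original. That argument assumes $|p_m|\le1$ on $(0,1)$, which we do not need. Its approximation and sampling errors also add up to $2\eps$, whereas we obtain $\eps$ at the stated degree.

\begin{table}[htb]
\caption{Ingredients of the two proofs of Theorem~\ref{theo:main}.}\label{tab:comp}
\begin{center}
\begin{tabular}{|l|p{5.9cm}|p{5.9cm}|}
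\hline
Step & Ubaru et al.~\cite{ubaru} & This paper\\
\hline
Approximation & Bernstein-ellipse theorem and a bound for $\tanh$ in the complex plane, from~\cite{han} & Leibniz rule, integration by parts, binomial theorem\\
\hline
Sampling & Trace estimator lemma for $p_m(\tD)$, adapted from~\cite{avron} & Inequality~\eqref{eq:hoeffding} for the kernel projector\\
\hline
Simulation & Trotter and Taylor errors, propagated through power and Chebyshev moments & Continuity\\
\hline
\end{tabular}
\end{center}
\end{table}

The individual tools are known. The smoothed step and its distance from the true step come from~\cite{ubaru,han}. Integration by parts and aliasing for Chebyshev coefficients are classical~\cite[Chapters~4 and~7]{trefethen}, as is deducing convergence from derivative bounds; see Demanet and Ying~\cite{demanet}. The derivatives of sigmoids were studied through their differential equation by Minai and Williams~\cite{minai}. Fermanian et al.~\cite{fermanian} record the bound $|\tanh^{(r)}|\le4^r r!$, whose factor $4^r$ is too large for our purpose. Hoeffding's inequality also underlies the result of~\cite{avron}. Our contribution is a combination of such elementary tools that reaches the exact threshold~\eqref{eq:params}.

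\begin{remark}[Other Polynomials]\label{rem:power}
The proof uses $p_m$ only through inequality~\eqref{eq:operator} below. If one is free to change the estimator, then the polynomial $1-(1-x)^m$, following Apers et al.~\cite{apers}, satisfies that inequality at once. Indeed, \eqref{eq:params} implies $\delta m\ge\log(2/\eps)$, and so $(1-\delta)^m\le\eps/2$. Only the last two paragraphs of the proof are then needed. This is essentially the argument of~\cite{apers,comparing} with Hadamard vectors in place of a simplex sampler, and we claim no novelty for it. It does not yield Theorem~\ref{theo:main}, which concerns $p_m$.
\end{remark}

\section{Conclusion}
We gave an elementary proof of the error guarantee for NISQ-QTDA, keeping its polynomial, its random vectors and its degree bound. The only probabilistic event in the proof involves the kernel projector alone. Consequently, one successful draw of Hadamard vectors serves all admissible degrees $m$ at the same time.

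\appendix
\section{Methodology Details}\label{app:details}
For completeness, we verify two standard facts about the objects of Section~\ref{sec:nisq}.

\subsection{Chebyshev Approximation}
For $j\ge1$, let $a_j(g)=\frac2\pi\int_0^\pi g(\cos\theta)\cos j\theta\,d\theta$ be the $j$th Chebyshev coefficient of $g$. If $\sum_j|a_j(f)|$ is finite, then the Chebyshev series converges uniformly to the continuous function $f$, and
\begin{equation}\label{eq:tail}
\|f-p_m\|\le2\sum_{j>m}|a_j(f)| .
\end{equation}
For truncation, this follows from $\|T_j\|=1$. For interpolation, note that $T_j+T_{|j-2m-2|}=2T_{m+1}T_{j-m-1}$ for $j>m$. By induction, every $T_j$ therefore agrees at the zeros of $T_{m+1}$ with $0$ or with some $\pm T_i$, $i\le m$. Interpolating the series term by term gives~\eqref{eq:tail}.

\subsection{Moments Computation}
On the span of the simplices of $\Gamma$, the operator $D=\PG B\PG=\sum_j(\tpar_j+\tpar_j^\dagger)$ is Hermitian, and $D^2=\bigoplus_j\Delta_j$. The projections $P_k$ in the even rounds of Algorithm~\ref{alg:qtda} thus act trivially. Hence $\ket{\phi_l^{(i)}}=D^i\ket{\phi_l^{(0)}}$ and $\mu_l^{(i)}=\bra{\phi_l^{(0)}}\tD^i\ket{\phi_l^{(0)}}$. When $B$ is applied exactly, the output is therefore
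\begin{equation}\label{eq:estimator}
\chi_k=\frac1{\nv}\sum_{l=1}^{\nv}\bra{u_l}\big(I-p_m(\tD)\big)\ket{u_l},
\qquad
\ket{u_l}=\frac1{\sqrt N}\sum_{\sigma\in S_k}(-1)^{z_l\cdot\sigma}\ket{\sigma},
\end{equation}
where each $\ket{u_l}$ is a unit vector in $\tH_k$.

\section{Proof of Theorem~\ref{theo:main}}\label{app:proof}
Put $s=\pi/(4\alpha)$, so that $0<s<\pi/(4\log2)<2$. We need one lemma.

\begin{lemma}\label{lem:decay}
For every $j\ge1$, we have $\big((1+s)^j-1\big)\,|a_j(f)|\le 15/8$.
\end{lemma}
\begin{proof}
Let $\tau_r=\tanh^{(r)}/r!$. On the real line, $|\tau_0|\le1$ and $\tau_1=1-\tau_0^2\in[0,1]$. Differentiating the last identity $r\ge1$ times gives
\[
\tau_{r+1}=-\frac1{r+1}\sum_{i=0}^r\tau_i\,\tau_{r-i}.
\]
Up to sign, this is an average of products of earlier terms, so $|\tau_r|\le1$ for all $r$. Thus $\|f^{(r)}\|\le\alpha^r r!/2$ for $r\ge1$.

Next, every smooth $g$ satisfies
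\begin{equation}\label{eq:parts}
|a_j(g)|\le\frac{\|g^{(r)}\|}{j(j-1)\cdots(j-r+1)}\qquad(1\le r\le j).
\end{equation}
Indeed, integration by parts gives $a_j(g)=\frac{2}{\pi j}\int_0^\pi g'(\cos\theta)\sin\theta\sin j\theta\,d\theta$. The case $r=1$ follows by Cauchy--Schwarz. For $j\ge2$, the same formula reads $a_j(g)=\big(a_{j-1}(g')-a_{j+1}(g')\big)/(2j)$, which gives~\eqref{eq:parts} by induction on $r$.

Together, the two bounds say that $\binom jr|a_j(f)|\le\alpha^r/2$ for $1\le r\le j$. Multiply by $s^r$ and sum over $r$. Since $\alpha s=\pi/4$, the binomial theorem yields
\[
\big((1+s)^j-1\big)\,|a_j(f)|\le\frac12\sum_{r\ge1}\Big(\frac\pi4\Big)^r=\frac{\pi}{2(4-\pi)}<\frac{15}{8}.\qedhere
\]
\end{proof}

\begin{restated}[Restated]
If the spectrum of $\tD$ lies in $\{0\}\cup[\delta,1]$ and~\eqref{eq:params} holds, then $|\chi_k-\beta_k/N|\le\eps$ with probability at least $1-\eta$, both for exact $B$ and for every sufficiently small time step.
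\end{restated}
\begin{proof}
\textbf{Approximation.}
The condition on $m$ is precisely $s(1+s)^m\ge8/\eps$. We also have $(1+s)^{m+i}-1\ge(1+s)^i\big((1+s)^m-1\big)$ and $\sum_{i\ge1}(1+s)^{-i}=1/s$. Lemma~\ref{lem:decay} and~\eqref{eq:tail} therefore give
\[
\|f-p_m\|\le\frac{15/4}{s(1+s)^m-s}\le\frac{15/4}{8/\eps-2}=\frac{15\,\eps}{8(4-\eps)}.
\]
The function $f$ is increasing and less than $1$, and $f(0)=1-f(\delta)=1/(1+e^{\alpha\delta})=\eps/(2+\eps)$. Let $\Pi$ be the orthogonal projector of $\tH_k$ onto $\ker\tD$. In an eigenbasis of $\tD$, we obtain
\begin{equation}\label{eq:operator}
\big\|I-p_m(\tD)-\Pi\big\|\le\eps\left(\frac1{2+\eps}+\frac{15}{8(4-\eps)}\right)\le\frac{31}{32}\,\eps ,
\end{equation}
because the expression in parentheses is convex on $[0,1]$, with endpoint values $31/32$ and $23/24$.

\textbf{Sampling.}
The variables $X_l=\bra{u_l}\Pi\ket{u_l}$ are independent and lie in $[0,1]$. By~\eqref{eq:estimator} and~\eqref{eq:operator}, their average $\bar X$ is always within $31\eps/32$ of the exact output $\chi_k$. For $\sigma\ne\sigma'$, the sign $(-1)^{z_l\cdot(\sigma+\sigma')}$ has mean zero, so $\mathbb{E}X_l=\mathrm{trace}(\Pi)/N=\beta_k/N$. Now apply~\eqref{eq:hoeffding} with $\gamma=\eps/64$. With probability at least $1-2e^{-\nv\eps^2/2^{11}}\ge1-\eta$, we have
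\[
\left|\chi_k-\frac{\beta_k}{N}\right|\le\frac{31\eps}{32}+\frac{\eps}{64}=\frac{63\eps}{64}.
\]

\textbf{Simulation.}
By the product rule, the matrix $B_t$ in~\eqref{eq:Bt} tends to $B$ as $t\to0$. For fixed strings $z_1,\ldots,z_{\nv}$, the output of Algorithm~\ref{alg:qtda} is a polynomial in the entries of the matrix used for $B$ and their conjugates. There are finitely many choices of these strings, and finitely many complexes on $n$ points. Hence there is a $t_0>0$, depending only on $n$ and the parameters of the algorithm, such that using $B_t$ with $0<t\le t_0$ changes every possible output by at most $\eps/64$. The total error is then at most $\eps$.
\end{proof}

\end{document}
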